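# Linear Nash Equilibria under Delayed and Asymmetric Information: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon linear-quadratic-Gaussian game of Li, Qi and Ding, in which two controllers have nested, one-step delayed information. Their main theorem asserts that two backward Riccati recursions give the unique Nash equilibrium in linear state-feedback form. That theorem is false, so it cannot be proved as stated. The proposed gains need not form an equilibrium, and equilibria of this form may fail to exist or may form a continuum. We prove a corrected theorem for the same model by completing one square for each player. It gives necessary and sufficient forward-backward Riccati conditions for a linear state-feedback pair to be an equilibrium against all admissible deviations, together with the equilibrium costs. These conditions are shown to be solvable when the costs are identical, the input weight is positive definite, and the first sensor has nonsingular noise.

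**Index Terms.** Noncooperative game, asymmetric information, common-private decomposition, Riccati equation, counterexample.

## I. Introduction

In a networked control system, measurements often arrive late and travel between devices in only one direction. The less informed controller must then estimate a state driven by inputs it cannot see, so its filter depends on the other controller's feedback gain.

### A. Related works

Linear-quadratic games with a common view of the state are classical [2], as are Kalman filtering [3] and completion of squares [4].

For a common cost, Lessard and Nayyar [5] solve the problem with the present information structure on block-triangular plants. They split the input into common and private parts, compute the two best responses, and obtain coupled forward and backward recursions. This is the closest precedent for our argument, and our filters and identical-cost recursions are theirs with triangularity dropped. Liang et al. [6] also obtain coupled estimation and control recursions for a cooperative problem with asymmetric information.

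For distinct costs, Gupta et al. [7] treat games whose common beliefs do not depend on the strategies, and Vasal and Anastasopoulos [8] study signaling equilibria. For zero-sum games, Guan, Shames and Summers use forward-backward recursions [9], and they compute best responses by adding the opponent's estimate to the state [10]. We use the same augmentation.

Li, Qi and Ding [1] formulate the nonzero-sum game considered here. Their Theorem 1 claims equilibrium gains that can be computed without reference to the filters.

### B. Contribution

We do not prove Theorem 1 of [1] as stated, because it is false. We establish the following instead.

(1) Three exact examples satisfying the hypotheses of that theorem refute its formula for the common gain, its formula for the private gain, and its assertions of existence and uniqueness in linear state-feedback form.

(2) Theorem 1 below characterizes all equilibria in linear state-feedback form and gives their costs. It needs no controllability, observability or invertibility assumption. The argument in [1] carries the filter gains through an expansion of mixed value functions. Ours removes the estimation errors by orthogonality first, after which one quadratic identity handles both players.

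(3) Theorem 2 shows that, for identical costs and under two definiteness assumptions, such an equilibrium exists and the common gain of [1] is correct. It also identifies the term missing from the private gain.

Section II states the game and the claim of [1]. Section III gives the corrected results, Section IV the counterexamples, and Section V concludes. The theorems are proved in the Appendix.

**Notation.** We write $\|x\|_M^2=x^\top Mx$. The Moore–Penrose inverse of $M$ is $M^\dagger$, and $(a;b)$ denotes vertical stacking. Unless stated otherwise, sums run over $k=0,\dots,N$.

## II. Problem Formulation

### A. System Model

The plant and the sensors obey

$$
x_{k+1}=Ax_k+B_1u_k^1+B_2u_k^2+w_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i=1,2. \tag{1}
$$

The vectors $x_0,w_k,v_k^1,v_k^2$ are Gaussian and mutually independent, also across time. Their covariances are $\sigma,Q_w,Q_{v^1},Q_{v^2}$. The noises are centered, and $\mathbb E x_0=\mu$. Put

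$$
B=[B_1,B_2],\quad C=(C_1;C_2),\quad u_k=(u_k^1;u_k^2),\quad y_k=(y_k^1;y_k^2),\quad v_k=(v_k^1;v_k^2),
$$

and $Q_v=\operatorname{diag}(Q_{v^1},Q_{v^2})$. Let $T=[I,0]$, so that $y_k^1=Ty_k$.

Player $i$ minimizes

$$
J^i=\mathbb E\Big[\sum_k\big(\|x_k\|^2_{Q_i}+\|u_k^1\|^2_{S_i}+\|u_k^2\|^2_{R_i}\big)+\|x_{N+1}\|^2_{Q_i^f}\Big], \tag{2}
$$

where all weights are positive semidefinite. Let $\Gamma_i=\operatorname{diag}(S_i,R_i)$.

### B. Asymmetric Information Structure

At time $k$, player 1 holds the record $\{y_j^1,u_j^1\}_{j<k}$, and player 2 holds the record $\{y_j,u_j\}_{j<k}$. These generate the $\sigma$-algebras $\mathcal F_k^1\subset\mathcal F_k^2$.

### C. The Game-theoretic Formulation

A strategy gives a player's input at each time as a Borel function of that player's record. A pair of strategies is *admissible* if all inputs are square integrable.

**Definition 1.** An admissible pair is a *Nash equilibrium* if neither player can lower its cost by changing only its own strategy while keeping the pair admissible. Deviations may be nonlinear.

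**Problem 1.** Find the Nash equilibria of the form

$$
u_k=K_k^1z_k+\big(0;\,K_k^2(\hat x_k-z_k)\big),
$$

where $z_k$ and $\hat x_k$ are the state estimates of players 1 and 2.

**The claim of [1, Theorem 1].** Assume that each $(A,B_i)$ is controllable and each $(A,C_i)$ is observable. Consider

$$
\begin{aligned}
K_k^1&=-(\Gamma_1+B^\top P_{k+1}^1B)^{-1}B^\top P_{k+1}^1A,\\
P_k^1&=Q_1+(K_k^1)^\top\Gamma_1K_k^1+(A+BK_k^1)^\top P_{k+1}^1(A+BK_k^1),
\end{aligned} \tag{3}
$$

$$
\begin{aligned}
K_k^2&=-(R_2+B_2^\top P_{k+1}^2B_2)^{-1}B_2^\top P_{k+1}^2A,\\
P_k^2&=Q_2+(K_k^2)^\top R_2K_k^2+(A+B_2K_k^2)^\top P_{k+1}^2(A+B_2K_k^2),
\end{aligned} \tag{4}
$$

with $P_{N+1}^1=I$ and $P_{N+1}^2=0$. Two further explicit recursions in [1] do not affect the gains. The claim is that, whenever these recursions are uniquely solvable, Problem 1 has exactly one solution, and its gains are (3) and (4).

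**Remark 1.** The boundary values in [1] correspond to $Q_1^f=I$. For player 2 they can be read as $Q_2^f=0$ or as $Q_2^f=I$. Example 1 refutes the claim under both readings.

## III. Main Results

### A. Common-private Information Decomposition

Fix arbitrary gains $K_k^1=(F_k^1;F_k^2)$ and $K_k^2$. Starting from $\hat x_0=z_0=\mu$, define

$$
\hat x_{k+1}=A\hat x_k+Bu_k+L_k^2\nu_k,\qquad \nu_k=y_k-C\hat x_k, \tag{5}
$$

$$
z_{k+1}=(A+B_2F_k^2)z_k+B_1u_k^1+L_k^1\eta_k,\qquad \eta_k=y_k^1-C_1z_k. \tag{6}
$$

The matrices $L_k^1,L_k^2$ are specified in the next subsection. Player 1 can compute $z_k$, and player 2 can compute both estimates. Set $e_k=x_k-\hat x_k$ and $d_k=\hat x_k-z_k$.

The *linear state-feedback pair* with these gains is

$$
u_k^1=F_k^1z_k,\qquad u_k^2=F_k^2z_k+K_k^2d_k. \tag{7}
$$

The filters are part of the strategies. If one player deviates, the other keeps running the same filters on the data it actually receives.

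For arbitrary inputs, $\eta_k=C_1d_k+T\nu_k$. Subtracting (6) from (5) therefore gives

$$
d_{k+1}=(A-L_k^1C_1)d_k+B_2\tilde u_k+(L_k^2-L_k^1T)\nu_k,\qquad \tilde u_k:=u_k^2-F_k^2z_k. \tag{8}
$$

The input $u_k^1$ has cancelled. This is what makes player 1's problem a standard one.

### B. The Two Kalman Filters

Let $\Sigma_0=\sigma$, $D_0=0$ and $\bar A_k=A+B_2K_k^2$. Define

$$
\begin{aligned}
W_k&=C\Sigma_kC^\top+Q_v,\qquad L_k^2=A\Sigma_kC^\top W_k^\dagger,\\
\Sigma_{k+1}&=A\Sigma_kA^\top+Q_w-L_k^2W_k(L_k^2)^\top,
\end{aligned} \tag{9}
$$

$$
\begin{aligned}
V_k&=C_1(\Sigma_k+D_k)C_1^\top+Q_{v^1},\qquad L_k^1=(A\Sigma_k+\bar A_kD_k)C_1^\top V_k^\dagger,\\
D_{k+1}&=\bar A_kD_k\bar A_k^\top+L_k^2W_k(L_k^2)^\top-L_k^1V_k(L_k^1)^\top,
\end{aligned} \tag{10}
$$

$$
Z_0=\mu\mu^\top,\qquad Z_{k+1}=(A+BK_k^1)Z_k(A+BK_k^1)^\top+L_k^1V_k(L_k^1)^\top. \tag{11}
$$

**Lemma 1.** *Consider any admissible pair.*

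*(a) The pair $(e_k,\nu_k)$ is centered and independent of $\mathcal F_k^2$, with $\operatorname{Cov}(e_k)=\Sigma_k$ and $\operatorname{Cov}(\nu_k)=W_k$.*

*(b) If player 2 follows (7), then $(d_k,\eta_k)$ is centered and independent of $\mathcal F_k^1$, with $\operatorname{Cov}(d_k)=D_k$ and $\operatorname{Cov}(\eta_k)=V_k$.*

*(c) If both players follow (7), then $(z_k;d_k)$ has second moment $\operatorname{diag}(Z_k,D_k)$.*

*In particular, $\hat x_k=\mathbb E[x_k\mid\mathcal F_k^2]$, and in case (b) also $z_k=\mathbb E[x_k\mid\mathcal F_k^1]$.*

*Proof.* We use Gaussian regression. Let $X,Y$ be centered and jointly Gaussian, and put $L=\mathbb E[XY^\top]\operatorname{Cov}(Y)^\dagger$. Then $X-LY$ is independent of $Y$ and has covariance $\operatorname{Cov}(X)-L\operatorname{Cov}(Y)L^\top$.

(a) We have

$$
e_{k+1}=(Ae_k+w_k)-L_k^2\nu_k,\qquad \nu_k=Ce_k+v_k.
$$

No input appears, so all these vectors are centered and jointly Gaussian. Suppose $e_k$ has covariance $\Sigma_k$ and is independent of $\nu_0,\dots,\nu_{k-1}$. Then $(Ae_k+w_k,\nu_k)$ is also independent of them. Regressing $Ae_k+w_k$ on $\nu_k$ gives the hypothesis at $k+1$. Since $y_k=C\hat x_k+\nu_k$, induction also shows that player 2's record at time $k$ is a function of $\nu_0,\dots,\nu_{k-1}$. This proves (a).

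(b) Now (8) reads

$$
d_{k+1}=(\bar A_kd_k+L_k^2\nu_k)-L_k^1\eta_k,\qquad \eta_k=C_1d_k+T\nu_k,
$$

and again no input appears. By (a), $\nu_k$ is independent of $(d_k,\eta_0,\dots,\eta_{k-1})$. If $\operatorname{Cov}(d_k)=D_k$, then $\operatorname{Cov}(\eta_k)=V_k$, and the cross-covariance of the bracket with $\eta_k$ is

$$
\bar A_kD_kC_1^\top+L_k^2W_kT^\top=(\bar A_kD_k+A\Sigma_k)C_1^\top .
$$

So $L_k^1$ is the regression coefficient, and the induction in (a) applies to $(d_k,\eta_k)$. Since $y_k^1=C_1z_k+\eta_k$, player 1's record at time $k$ is a function of $\eta_0,\dots,\eta_{k-1}$.

(c) This follows from (b) and $z_{k+1}=(A+BK_k^1)z_k+L_k^1\eta_k$. ∎

### C. The Nash Equilibrium

All optimization in this paper rests on the following standard identity.

**Lemma 2.** *Let $s_{k+1}=\mathcal A_ks_k+\mathcal Ba_k+\xi_k$, with $s_0$ deterministic and $a_k$ square integrable. Suppose $\xi_k$ is centered, has covariance $\Xi_k$, and is independent of $(s_k,a_k)$. Let*

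$$
\ell_k(s,a)=\|s\|^2_{\mathcal Q_k}+2a^\top\mathcal S_ks+\|a\|^2_{\mathcal R_k}
$$

*be nonnegative. Starting from $\Pi_{N+1}\succeq0$, define*

$$
\begin{aligned}
H_k&=\mathcal R_k+\mathcal B^\top\Pi_{k+1}\mathcal B,\qquad M_k=\mathcal S_k+\mathcal B^\top\Pi_{k+1}\mathcal A_k,\\
\Pi_k&=\mathcal Q_k+\mathcal A_k^\top\Pi_{k+1}\mathcal A_k-M_k^\top H_k^\dagger M_k.
\end{aligned} \tag{12}
$$

*Then $\Pi_k\succeq0$, and*

$$
\begin{aligned}
&\mathbb E\Big[\sum_k\ell_k(s_k,a_k)+\|s_{N+1}\|^2_{\Pi_{N+1}}\Big]\\
&\qquad=\|s_0\|^2_{\Pi_0}+\sum_k\operatorname{Tr}(\Pi_{k+1}\Xi_k)+\sum_k\mathbb E\|H_ka_k+M_ks_k\|^2_{H_k^\dagger}.
\end{aligned} \tag{13}
$$

*The last sum is nonnegative. It vanishes exactly when $H_ka_k+M_ks_k=0$ almost surely for all $k$, which the feedback $a_k=-H_k^\dagger M_ks_k$ achieves.*

*Proof.* Suppose $\Pi_{k+1}\succeq0$. The form on the left below is then nonnegative. Hence $H_k\succeq0$, the range of $M_k$ lies in that of $H_k$, and

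$$
\ell_k(s,a)+\|\mathcal A_ks+\mathcal Ba\|^2_{\Pi_{k+1}}=\|s\|^2_{\Pi_k}+\|H_ka+M_ks\|^2_{H_k^\dagger}.
$$

Taking $a=-H_k^\dagger M_ks$ shows that $\Pi_k\succeq0$. At $(s_k,a_k)$, the second term on the left has expectation $\mathbb E\|s_{k+1}\|^2_{\Pi_{k+1}}-\operatorname{Tr}(\Pi_{k+1}\Xi_k)$. Summing over $k$ gives (13). The last assertion holds because $H_k^\dagger$ is positive definite on the range of $H_k$. ∎

We apply the lemma once for each player, with $\mathcal S_k=0$.

**(P1): Player 1, with player 2 following (7).** The state is $s_k^1=z_k$, the input is $u_k^1$, and the data are

$$
\begin{gathered}
\mathcal A_k^1=A+B_2F_k^2,\qquad \mathcal B^1=B_1,\qquad \xi_k^1=L_k^1\eta_k,\\
\mathcal Q_k^1=Q_1+(F_k^2)^\top R_1F_k^2,\qquad \mathcal R^1=S_1,\qquad \Pi_{N+1}^1=Q_1^f.
\end{gathered} \tag{14}
$$

**(P2): Player 2, with player 1 following (7).** The state is $s_k^2=(z_k;d_k)$ and the input is $u_k^2$. With $U=[I,I]$, the data are

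$$
\begin{gathered}
\mathcal A_k^2=\begin{bmatrix}A+BK_k^1&L_k^1C_1\\-B_2F_k^2&A-L_k^1C_1\end{bmatrix},\quad
\mathcal B^2=\begin{bmatrix}0\\B_2\end{bmatrix},\quad
\xi_k^2=\begin{bmatrix}L_k^1T\\L_k^2-L_k^1T\end{bmatrix}\nu_k,\\
\mathcal Q_k^2=U^\top Q_2U+\operatorname{diag}\big((F_k^1)^\top S_2F_k^1,\,0\big),\quad \mathcal R^2=R_2,\quad \Pi_{N+1}^2=U^\top Q_2^fU.
\end{gathered} \tag{15}
$$

Let $H_k^i,M_k^i,\Pi_k^i$ be the matrices that (12) produces for player $i$. Let $\Xi_k^i=\operatorname{Cov}(\xi_k^i)$, computed from $\operatorname{Cov}(\eta_k)=V_k$ and $\operatorname{Cov}(\nu_k)=W_k$. Finally, set

$$
\begin{aligned}
c^1&=\sum_k\operatorname{Tr}\big[Q_1(\Sigma_k+D_k)+R_1K_k^2D_k(K_k^2)^\top\big]+\operatorname{Tr}\big[Q_1^f(\Sigma_{N+1}+D_{N+1})\big],\\
c^2&=\sum_k\operatorname{Tr}(Q_2\Sigma_k)+\operatorname{Tr}(Q_2^f\Sigma_{N+1}).
\end{aligned}
$$

**Theorem 1.** *For the game (1)–(2), the following statements hold.*

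*1) The linear state-feedback pair (7) is a Nash equilibrium if and only if, for $k=0,\dots,N$,*

$$
(H_k^1F_k^1+M_k^1)Z_k=0,\qquad
\big(H_k^2[F_k^2,K_k^2]+M_k^2\big)\operatorname{diag}(Z_k,D_k)=0. \tag{16}
$$

*2) Identify gain sequences that generate almost surely the same inputs. Then the game has a unique equilibrium in linear state-feedback form if and only if the coupled equations (9)–(12) and (14)–(16) have a unique solution.*

*3) At any such equilibrium, with $s_0^1=\mu$ and $s_0^2=(\mu;0)$,*

$$
J^i=c^i+\|s_0^i\|^2_{\Pi_0^i}+\sum_k\operatorname{Tr}(\Pi_{k+1}^i\Xi_k^i),\qquad i=1,2. \tag{17}
$$

*Proof.* See Appendix A.

**Remark 2.** The identification in statement 2 is necessary, since $d_0=0$ makes $K_0^2$ arbitrary. When $H_k^1,H_k^2,Z_k,D_k$ are nonsingular, (16) takes the familiar form

$$
F_k^1=-(H_k^1)^{-1}M_k^1,\qquad [F_k^2,K_k^2]=-(H_k^2)^{-1}M_k^2.
$$

**Remark 3.** The argument of [1] goes wrong in three places.

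- It minimizes $J^1$ over the whole common input, including the part $F_k^2z_k$ that player 2 controls.
- Its recursion (4) propagates $d_k$ with $A$, whereas (8) has $A-L_k^1C_1$.
- Its filter omits the term $B_2K_k^2D_kC_1^\top V_k^\dagger$ of $L_k^1$. This term accounts for what $y_k^1$ reveals about player 2's private input.

### D. The Case of Identical Costs

The first error in Remark 3 is harmless when the players share a cost. In that case solvability can be proved.

**Assumption 1.** $Q_1=Q_2=Q$, $Q_1^f=Q_2^f=Q^f$, $\Gamma_1=\Gamma_2=\Gamma=\operatorname{diag}(S,R)\succ0$, and $Q_{v^1}\succ0$.

Take $K_k^1$ and $P_k^1$ from (3), started at $P_{N+1}^1=Q^f$. Write $\Delta_k=P_k^2-P_k^1$, and replace (4) by the following recursion, started at $P_{N+1}^2=Q^f$:

$$
\begin{aligned}
\tilde H_k&=R+B_2^\top P_{k+1}^2B_2,\\
K_k^2&=-\tilde H_k^{-1}B_2^\top\big(P_{k+1}^2A-\Delta_{k+1}L_k^1C_1\big),\\
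P_k^2&=Q+A^\top P_{k+1}^1A+(A-L_k^1C_1)^\top\Delta_{k+1}(A-L_k^1C_1)-(K_k^2)^\top\tilde H_kK_k^2.
\end{aligned} \tag{18}
$$

**Theorem 2.** *Under Assumption 1, the coupled recursions (10) and (18) have a solution. Every solution, together with the gain $K^1$ from (3), gives a Nash equilibrium of the form (7).*

*Proof.* See Appendix B.

**Remark 4.** Deleting $L_k^1C_1$ from (18) recovers (4), apart from the terminal value. For block-triangular plants, (10) and (18) are the recursions of [5, Theorem 10]. Theorem 2 claims neither uniqueness nor joint optimality among nonlinear strategies.

## IV. Numerical Examples

In each example, every $(A,B_i)$ is controllable and every $(A,C_i)$ is observable. Also $\Gamma_1\succ0$ and $R_2\succ0$, so the recursions of [1] are uniquely solvable. All arithmetic is exact.

**Example 1 (the common gain is wrong).** Take a scalar system with $N=0$, $\mu=6$, $R_2=3$ and $Q_2^f=q\in\{0,1\}$. Set every other coefficient, weight and variance to 1.

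Both estimates equal $\mu$, so (3) prescribes $u_0^1=u_0^2=-2$. Against $u_0^1=-2$, player 2 pays

$$
J^2=\text{const}+3(u_0^2)^2+q(4+u_0^2)^2 .
$$

Switching from $-2$ to $-1$ saves $9-5q>0$. The proposed pair is therefore not an equilibrium. The profitable deviation is itself linear, namely $u_0^2=-z_0/6$.

**Example 2 (the private gain is wrong, even for identical costs).** Take a scalar system with $N=2$, and set every coefficient, weight and variance to 1. Then

$$
P_2^1=\tfrac43,\qquad P_2^2=\tfrac32,\qquad \Sigma_1=\tfrac43,\qquad D_1=\tfrac16,\qquad V_1=\tfrac52,
$$

where $P_2^2$ is computed from (18). At $k=1$, equations (10) and (18) become

$$
L_1^1=\frac{9+K_1^2}{15},\qquad K_1^2=-\frac{9-L_1^1}{15}.
$$

Their solution is $L_1^1=9/16$ and $K_1^2=-9/16$.

Recursion (4) instead gives $K_1^2=-1/2$. If its terminal value is repaired to $P_3^2=1$, it gives $K_1^2=-3/5$. By Step 2 of Appendix B, player 2's best response to any filter gain $L_1^1$ has $K_1^2=-(9-L_1^1)/15$, and this is unique because $D_1>0$. The two proposed values would therefore require $L_1^1=3/2$ and $L_1^1=0$, respectively. The Kalman filter gives $17/30$ and $14/25$, and the filter of [1] gives $3/5$ in both cases.

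So player 2 can strictly improve by changing only the private gains.

**Example 3 (existence and uniqueness both fail).** Take $N=1$ and

$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad
Q_1=\frac12\begin{bmatrix}1&4\\4&16\end{bmatrix},\quad
Q_2=\frac12\begin{bmatrix}16&4\\4&1\end{bmatrix}.
$$

Let $S_i=R_i=1$, and let $C_i$, $Q_i^f$ and all covariances equal $I$.

Here $D_1=I/6$ and $Z_1\succeq I/2$. Thus (16) at $k=1$ is equivalent to $K_1^1=-A/2$ and $K_1^2=-B_2^\top A/2$. With these gains, (12) gives

$$
\Pi_1^1=Q_1+\tfrac12I,\qquad
\|(z;d)\|^2_{\Pi_1^2}=\|z+d\|^2_{Q_2+I/2}+\tfrac12(B_1^\top Ad)^2 .
$$

Write $\bar x=A\mu+u_0=(\alpha;\beta)$. Condition (16) at $k=0$ reads $u_0^i+B_i^\top(Q_i+\tfrac12I)\bar x=0$ for $i=1,2$. That is,

$$
2\alpha+2\beta=\mu_2,\qquad 2\alpha+2\beta=\mu_1 .
$$

If $\mu_1\ne\mu_2$, there is no equilibrium in linear state-feedback form. If $\mu_1=\mu_2\ne0$, a whole line of inputs $u_0=K_0^1\mu$ satisfies both equations, so there is a continuum of distinct equilibria.

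## V. Conclusion

Theorem 1 of [1] fails because it lets one player choose part of the other's input and ignores the effect of the filter on the private gain. For the same model, Lemma 1 reduces each best response to a fully observed linear-quadratic problem. One completion of squares per player then gives exact conditions and costs for equilibria in linear state-feedback form. These conditions are solvable under Assumption 1, but not in general. The cost comparison and steady-state results of [1] rely on its Theorem 1 and are not treated here.

## Appendix

### A. Proof of Theorem 1

First let player 2 follow (7), and let player 1 use any admissible strategy. By Lemma 1, the three terms of $x_k=z_k+d_k+e_k$ are mutually orthogonal, and the last two have covariances $D_k$ and $\Sigma_k$. Since $u_k^2=F_k^2z_k+K_k^2d_k$,

$$
J^1=c^1+\mathbb E\Big[\sum_k\big(\|z_k\|^2_{\mathcal Q_k^1}+\|u_k^1\|^2_{S_1}\big)+\|z_{N+1}\|^2_{Q_1^f}\Big].
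$$

By (6), $z_k$ has the dynamics (14), and $\xi_k^1$ is independent of $\mathcal F_k^1$.

Next let player 1 follow (7), and let player 2 use any admissible strategy. We have $x_k=Us_k^2+e_k$ and $u_k^1=F_k^1z_k$, so Lemma 1(a) gives

$$
J^2=c^2+\mathbb E\Big[\sum_k\big(\|s_k^2\|^2_{\mathcal Q_k^2}+\|u_k^2\|^2_{R_2}\big)+\|s_{N+1}^2\|^2_{\Pi_{N+1}^2}\Big].
$$

By (6) and (8), $s_k^2$ has the dynamics (15), and $\xi_k^2$ is independent of $\mathcal F_k^2$.

In both cases Lemma 2 yields

$$
J^i=c^i+\|s_0^i\|^2_{\Pi_0^i}+\sum_k\operatorname{Tr}(\Pi_{k+1}^i\Xi_k^i)+\sum_k\mathbb E\|H_k^iu_k^i+M_k^is_k^i\|^2_{(H_k^i)^\dagger}.
$$

Only the last sum depends on the strategy of player $i$. That player can compute $s_k^i$, and so can make the sum zero. Hence (7) is an equilibrium exactly when $H_k^iu_k^i+M_k^is_k^i=0$ almost surely under (7), for both $i$ and all $k$.

For a matrix $G$, the relation $Gs=0$ holds almost surely if and only if $G\,\mathbb E[ss^\top]=0$. By Lemma 1(c), the equilibrium condition is therefore (16). This proves statement 1, and statement 2 follows from it. Dropping the vanishing sum gives (17). ∎

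### B. Proof of Theorem 2

Write $J=J^1=J^2$.

*Step 1: Player 1.* The vector $a=K_k^1z$ minimizes $\|a\|^2_\Gamma+\|Az+Ba\|^2_{P_{k+1}^1}$. Fixing the second block of $a$ at its optimal value $F_k^2z$ changes neither the minimum nor the optimal first block. Backward induction gives $\Pi_k^1=P_k^1$ and $H_k^1F_k^1+M_k^1=0$. By Appendix A, player 1's strategy in (7) is a best response for every choice of $K^2$.

*Step 2: Player 2.* Allow an arbitrary sequence $L=\{L_k\}$ in place of $L^1$ in (6). Lemma 1(a) and (8) remain valid. Put $G_k=\Gamma+B^\top P_{k+1}^1B$, and apply Lemma 2 with state $\hat x_k$ and input $u_k$. When $u_k^1=F_k^1z_k$, this gives

$$
J=J_0+\sum_k\mathbb E\|u_k-K_k^1\hat x_k\|^2_{G_k}
=J_0+\sum_k\mathbb E\|(0;\tilde u_k)-K_k^1d_k\|^2_{G_k}, \tag{19}
$$

where $J_0$ depends on neither the strategies nor $L$.

Apply Lemma 2 again to the last sum, with state $d_k$, input $\tilde u_k$, dynamics (8) and terminal weight zero. Expanding the square shows that the weights are

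$$
\mathcal Q_k=Q+A^\top P_{k+1}^1A-P_k^1,\qquad
\mathcal S_k=B_2^\top P_{k+1}^1A,\qquad
\mathcal R_k=R+B_2^\top P_{k+1}^1B_2 .
$$

With $\Pi_k=\Delta_k$, recursion (12) becomes (18), with $L$ in place of $L^1$. Denote the resulting gains by $\kappa(L)$.

Since $\tilde H_k\succeq R\succ0$, player 2's best response is $\tilde u_k=\kappa_k(L)d_k$, uniquely up to null sets. For the same reason, its cost $f(L)$ is continuous in $L$. Together with Step 1, this shows that every solution of (10) and (18) is an equilibrium.

*Step 3: The Kalman gain minimizes the cost.* Let $J(K^2,L)$ be the cost (19) when $\tilde u_k=K_k^2d_k$. Let $\lambda(K^2)$ be the sequence $L^1$ given by (10).

By (8), $d_k$ is centered and $\operatorname{Cov}(d_{k+1})=\Psi_k(\operatorname{Cov}(d_k))$, where

$$
\Psi_k(X)=(\bar A_k-L_kC_1)X(\bar A_k-L_kC_1)^\top+(L_k^2-L_kT)W_k(L_k^2-L_kT)^\top .
$$

This map is monotone. The regression in Lemma 1(b) gives

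$$
\Psi_k(D_k)=D_{k+1}+(L_k-L_k^1)V_k(L_k-L_k^1)^\top\succeq D_{k+1}.
$$

Thus $\operatorname{Cov}(d_k)\succeq D_k$ for every $L$, with equality at $L=\lambda(K^2)$. By (19),

$$
J(K^2,L)\ge J\big(K^2,\lambda(K^2)\big). \tag{20}
$$

*Step 4: Existence.* Let $j=\inf_{K^2,L}J(K^2,L)=\inf_Lf(L)$. By (20), we can choose a minimizing sequence $(K^{(r)},L^{(r)})$ with $L^{(r)}=\lambda(K^{(r)})$.

Since $\Gamma\succ0$, the inputs have bounded second moments along this sequence, and hence so do the states. By (11) and Lemma 1,

$$
L_k^{(r)}Q_{v^1}(L_k^{(r)})^\top\preceq Z_{k+1}\preceq\mathbb E[x_{k+1}x_{k+1}^\top].
$$

As $Q_{v^1}\succ0$, a subsequence of $L^{(r)}$ converges to some $L^*$. Continuity and $j\le f(L^{(r)})\le J(K^{(r)},L^{(r)})$ give $f(L^*)=j$.

Put $K=\kappa(L^*)$ and $L^\circ=\lambda(K)$. By (20),

$$
J(K,L^\circ)\le J(K,L^*)=j\le f(L^\circ).
$$

So $K$ is a best response to $L^\circ$. The uniqueness in Step 2 gives $K_kD_k=\kappa_k(L^\circ)D_k$ for all $k$, where $D_k$ is computed from $K$.

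Recursion (10) depends on $K_k$ only through $K_kD_k$, because $K_kD_kK_k^\top=(K_kD_k)D_k^\dagger(K_kD_k)^\top$. By induction on $k$, replacing $K$ by $K^2=\kappa(L^\circ)$ leaves $D_k$ and $L_k^1$ unchanged. Hence $L^\circ=\lambda(K^2)$ and $K^2=\kappa(L^\circ)$, which are (10) and (18). ∎
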